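\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\eps}{\epsilon}
\newcommand{\Alt}{\mathrm{Alt}}

\begin{document}
\title{Asymptotically Optimal Search for a Change Point Anomaly with an Unrestricted Change Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $M$ processes switches, at an unknown time $\nu$, from an unknown normal parameter to an unknown abnormal one. A decision maker probes $K$ processes per slot, and pays $c$ per slot of delay and $1$ for an early or wrong declaration. Didi, Gafni and Cohen analyzed this problem for $K=1$, finite parameter sets, and early changes, $\nu=O((\log(1/c))^{1-\delta})$. We remove all three restrictions.

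Once $\nu$ is of order $\log(1/c)$, the minimal Bayes risk depends on how the probes were divided before the change. We find this risk to first order. For $K=1$, one deterministic algorithm achieves our formula uniformly over all change points, with error probability at most $c$. Among strategies with small error probabilities, the formula is a lower bound whenever $\log\nu=o(\log(1/c))$, and at almost all change points in the entire range where the risk vanishes. For each $1<K<M$, we give a model in which no strategy is optimal at all change points. We also characterize the attainable risks with several anomalies, side information, and a deadline for the change.
\end{abstract}

\begin{IEEEkeywords}
Anomaly search, change point detection, composite hypotheses, controlled sensing, index policies.
\end{IEEEkeywords}

\section{Introduction}

We study the search problem of Didi, Gafni and Cohen \cite{DGC}. There are $M$ processes, called cells, of which $K$ can be probed in each time slot. Every cell starts with its own unknown parameter in a normal set $\Theta^{(0)}$. At an unknown deterministic time $\nu$, one cell, the target, moves to an unknown parameter $\eta$ in an abnormal set $\Theta^{(1)}$. The decision maker chooses the probes, a stopping time, and a cell to declare. The risk is the error probability plus $c$ times the expected delay. Throughout, $L=\log(1/c)$ and $c\to0$.

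\subsection{Main Results}

The main theorem of \cite{DGC} states that their algorithm, SCPA, has risk asymptotic to $cL/D(\eta)$, and that this is optimal. Here $D(\eta)$ is the smallest Kullback--Leibler (KL) divergence from $\eta$ to $\Theta^{(0)}$. The theorem assumes $K=1$, finite parameter sets, and $\nu=O(L^{1-\delta})$ for some $0<\delta<1$. Under the last assumption the pre-change data are negligible. For later changes they are not: probing a cell while it is normal rules out normal parameters that could later mimic the anomaly. These probes must be divided without knowing which cell will change, or when.

Our first result, Theorem~\ref{t1}, solves the problem for $K=1$ without a restriction on $\nu$. Let $\theta_m$ be the normal parameter of cell $m$, and $\pi_m$ its prior probability of being the target. The first-order risk is
\begin{equation}\label{intro}
c\min_{u_1+\dots+u_M=\nu-1}\ \sum_{m=1}^M\pi_m\max_{\varphi\in\Theta^{(0)}}
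\frac{\log(\nu/c)-u_mD(\theta_m\|\varphi)}{D(\eta\|\varphi)},
\end{equation}
where $u_m\ge0$, and the sum is averaged over $\eta$ if $\eta$ has a prior. One deterministic algorithm achieves \eqref{intro} uniformly over all $\nu\ge1$, for compact parameter sets. We prove a matching lower bound for every $\nu$ with $\log\nu=o(L)$, and for almost every $\nu$ with $\log\nu=o(1/c)$. Formula \eqref{intro} reduces to $cL/D(\eta)$ when $\nu=o(L)$. It can be smaller by an arbitrarily large factor when $\nu$ is of order $L$.

The second result, Theorem~\ref{t2}, concerns $K>1$. For $1<K<M$, optimality at one change point can exclude optimality at another. For every $K$, our algorithm does as well as an optimal division of the probes in $(\nu-1)/(2-1/K)$ pre-change slots.

The third result, Theorem~\ref{t3}, allows several targets, side information on the normal parameters, and a known deadline for the change. Multiple probes and multiple targets are discussed in \cite{DGC} without analysis. A corollary shows that the lower bound in \cite{DGC} needs a qualification: if only early changes have to be handled, it can be beaten by eliminating the normal cells.

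\subsection{Related Work}

Active testing goes back to Chernoff \cite{Ch}, whose scheme of estimating the state and then running the best experiment for the estimate we use after the change. When the anomaly is present from the start, Cohen and Zhao \cite{CZ} found the optimal rate for known distributions. They showed that probing the normal cells can be faster than probing the target. Heterogeneous cells are treated in \cite{HCZ}, and composite hypotheses in \cite{Hemo} and, with general sampling constraints, in \cite{TFM}. These models have no pre-change period.

Change detection with sampling control is studied in \cite{XMM,VFM} and, recently, in \cite{KHH,HGBV,DZ}, mostly through worst-case delay under a run-length constraint. Joint detection and isolation goes back to \cite{Nik}. For a single fully observed stream, unknown pre-change parameters are treated in \cite{Mei}. The closest recent work is that of Saha and Ramdas \cite{SR}. For one stream and a change much later than $L$, they obtain the delay $(L+\log\nu)/D(\eta\|\theta)$ in probability, together with lower bounds. Our test shares their weights on candidate change points and their infimum over null hypotheses. Window-limited statistics and the pigeonhole argument for late changes come from Lai \cite{Lai}; see also \cite{HV}. Our index rule is classical marginal allocation \cite{Fox}, and the factor $2-1/K$ comes from Graham's list-scheduling argument \cite{Gr}.

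To our knowledge, the optimal division of pre-change probes, the resulting risk, and the contrast between $K=1$ and $1<K<M$ are new.

\section{System Model and Problem Formulation}

\subsection{System Model}

There are $M\ge2$ cells, $K\le M$ probes per slot, and $Q$ targets, $1\le Q<M$. The sets $\Theta^{(0)}$ and $\Theta^{(1)}$ are disjoint nonempty compact subsets of a Euclidean space, with union $\Theta$. The vector of normal parameters is known to lie in a nonempty compact set $\mathcal V\subseteq(\Theta^{(0)})^M$. The change is known to occur by a deadline $H\in\mathbb N\cup\{\infty\}$, which may depend on $c$. The model of \cite{DGC}, which we call the \emph{basic model}, is
\[
Q=1,\qquad \mathcal V=(\Theta^{(0)})^M,\qquad H=\infty .
\]
A known normal parameter is the case in which $\Theta^{(0)}$ is a single point.

A \emph{pattern} $\gamma=(S,k,\bth,\bet)$ consists of a set $S$ of $Q$ cells, a time $k\ge1$, and vectors $\bth,\bet\in\Theta^M$. We put $\gamma_i(t)=\theta_i$ for $t<k$ and $\gamma_i(t)=\eta_i$ for $t\ge k$. A \emph{scenario} is a pattern $s=(S,\nu,\bth,\bet)$ with $\nu\le H$, $\bth\in\mathcal V$, $\eta_i\in\Theta^{(1)}$ for $i\in S$, and $\eta_i=\theta_i$ for $i\notin S$. Under $\Pp_s$, the variables $y_i(t)$ are independent with densities $f(\cdot|s_i(t))$, and $y_i(t)$ is observed if cell $i$ is probed in slot $t$.

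\smallskip\noindent\textbf{Assumption A:} The densities $f(y|\theta)$, $\theta\in\Theta$, are positive, continuous in $\theta$, and define distinct laws. The envelope $G(y)=\max_{\theta,\varphi}|\log (f(y|\theta)/f(y|\varphi))|$ satisfies $\sup_\theta\E_\theta[G\,\mathbf 1\{G>a\}]\to0$ as $a\to\infty$.

\smallskip
For finite $\Theta$, this asks only that the laws be distinct with finite KL divergences. It also holds on compact subsets of the interior of a minimal exponential family. The KL divergence $D(\theta\|\varphi)$ is then continuous (Lemma~\ref{lln}). We write
\[
D(\eta)=\min_{\varphi\in\Theta^{(0)}}D(\eta\|\varphi),\quad
\bar D(\theta)=\min_{\zeta\in\Theta^{(1)}}D(\theta\|\zeta),\quad
D_*=\min_{\eta\in\Theta^{(1)}}D(\eta)>0,\quad
D^*=\max_{\theta,\varphi\in\Theta}D(\theta\|\varphi).
\]

A strategy $\Gamma=(\tau,\delta,\phi)$ consists of a stopping time, a declared set, and a selection rule. The rule chooses a set $\phi(t)$ of $K$ cells from the past, possibly at random, and we let it run on after stopping. A strategy may depend on $c$ and on the model, but not on the scenario.

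\subsection{Objective}

The error probability and the risk in scenario $s$ are
\[
\alpha(\Gamma;s)=\Pp_s(\tau<\nu)+\Pp_s(\nu\le\tau<\infty,\ \delta\ne S),\qquad
r(\Gamma;s)=\alpha(\Gamma;s)+c\,\E_s(\tau-\nu)^+ .
\]
In the basic model, let $s(m,\eta)$ be the scenario in which cell $m$ changes to $\eta$, for given $\bth$ and $\nu$. Fix prior probabilities $\pi_m>0$ and a probability measure $\rho$ on $\Theta^{(1)}$. The Bayes risk is
\[
R(\Gamma;\bth,\nu)=\sum_{m=1}^M\pi_m\int r(\Gamma;s(m,\eta))\,\rho(d\eta).
\]
A point mass $\rho$ gives the risk of \cite{DGC}. The priors are known to the strategy, but all our error bounds hold in every scenario.

A strategy can do well at one change point by neglecting the others. As in \cite{Ch}, lower bounds therefore require a condition that excludes this. Put
\[
b_n=L+\log n .
\]

\begin{definition}
A family of strategies $\Gamma=\Gamma_c$ is \emph{reliable} if $\sup_s\alpha(\Gamma;s)/b_\nu\le c^{1-o(1)}$, where $\nu$ is the change point of $s$.
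\end{definition}

Our algorithm has risk $O(cb_\nu)$ in every scenario. An unreliable family is therefore worse than it by a power of $1/c$ in some scenario, along a sequence $c\to0$.

\section{Search with Pre-change Training (SPT)}

A \emph{probing sequence} $p=(p_1,p_2,\dots)$ is a sequence of sets of $K$ cells. Intervals of slots are always intersected with $\mathbb N$. Let $\Alt(S)$ be the set of scenarios whose target set is not $S$. For a pattern $\gamma$ with target set $S$ and an interval $W$, define the information and the test statistic
\begin{align}
I(\gamma;p,W)&=\inf_{s'\in\Alt(S)}\sum_{t\in W}\sum_{i\in p_t}D(\gamma_i(t)\|s'_i(t)),\label{info}\\
Z(\gamma,W)&=\inf_{s'\in\Alt(S)}\sum_{t\in W}\sum_{i\in\phi(t)}\log\frac{f(y_i(t)|\gamma_i(t))}{f(y_i(t)|s'_i(t))}.\notag
\end{align}
A \emph{round} consists of $M$ slots, the $i$th of which probes cells $i,\dots,i+K-1$ modulo $M$.

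\subsection{Description of the Algorithm}

The inputs are a selection rule $\psi$, called the \emph{training rule}, and a number $0<\eps\le1/10$ with $\eps^2L\ge M$. By compactness, we can choose $A_0=A_0(\eps)\ge1$ such that, for all $\chi,\theta,\varphi\in\Theta$,
\begin{equation}\label{A0}
D(\theta\|\varphi)\le1/A_0\quad\Longrightarrow\quad D(\chi\|\varphi)\ge D(\chi\|\theta)-\eps .
\end{equation}
Put $A=3MA_0/\eps$ and $a_k=\lfloor Ab_k\rfloor$. Choose a finite grid $\mathcal N\subset\Theta$ with $\min_{\varphi\in\mathcal N}D(\theta\|\varphi)\le\eps^2/A$ for every $\theta\in\Theta$. Ties are broken by fixed measurable rules.

\begin{enumerate}
\item \emph{Phase 1: Scanning.} Time is cut into consecutive frames. A frame that starts in slot $n$ has $\lceil\eps b_n\rceil$ slots. It opens with a \emph{scan} of $\lfloor\eps^2b_n/M\rfloor$ rounds, which overrides all other probing. Each cell's parameter is estimated by maximum likelihood over $\Theta$, from this scan alone. The scan is \emph{flagged} if exactly $Q$ estimates lie in $\Theta^{(1)}$. The estimates $\tilde\bth$ from the very first scan are stored.

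\item \emph{Phase 2: Training.} Slots outside scans and exploitation epochs are given to $\psi$. This rule counts only its own slots and sees only its own observations.

\item \emph{Phase 3: Exploitation.} An epoch is launched when a scan ends, say in slot $n$, if this scan and the preceding one are flagged and no epoch is running. Let $\hat\bet$ be the latest estimates, $\hat S=\{i:\hat\eta_i\in\Theta^{(1)}\}$, and $\hat\gamma=(\hat S,n+1,\tilde\bth,\hat\bet)$. Extend the past selections by the smallest number $\hat t$ of slots to a sequence $p$ with
\[
I(\hat\gamma;p,[n+1-a_{n+1},\,n+\hat t\,])\ge b_n .
\]
Append $\lceil b_n/D_*\rceil$ rounds. The epoch executes this plan from slot $n+1$ and drops the entries that fall on scans.

\item \emph{Phase 4: Sequential testing.} After every slot $n$, consider all patterns $\gamma=(S,k,\bth,\bet)$ with $k\le n$ and $\bth,\bet\in\mathcal N^M$. Stop and declare $S$ if, for $W=[k,n]$ or $W=[k-a_k,n]$,
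\[
Z(\gamma,W)\ge\beta_k\triangleq b_k+2\log(1+\log k)+\log\Big(4\tbinom MQ|\mathcal N|^{2M}\Big).
\]
\end{enumerate}

In the basic model we use the following training rule. Define
\begin{equation}\label{h}
h(u,b;\theta,\eta)=\max_{\varphi\in\Theta^{(0)}}\frac{b-uD(\theta\|\varphi)}{D(\eta\|\varphi)},\qquad
F_m(u;\theta,b)=\pi_m\int h(u,b;\theta,\eta)\,\rho(d\eta).
\end{equation}
The \emph{index rule} begins with $\lceil\sqrt L\rceil$ rounds and computes maximum likelihood estimates $\bar\theta_m\in\Theta^{(0)}$. In each later step it probes the $K$ cells with the largest values of
\[
F_m(k_m;\bar\theta_m,L)-F_m(k_m+1;\bar\theta_m,L),
\]
where $k_m$ counts its probes of cell $m$ since those rounds.

\subsection{Insights and Discussion}

If the target was probed $u$ times before the change, then $h$ is the number of further probes needed to gather information $b$ against every constant normal parameter. The index is thus the expected delay saved by one more training probe.

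In the basic model, an optimal plan in Phase 3 simply keeps probing the suspected cell. In general the plan is found by a finite search, and we make no claim about its complexity. In the theorems, $\eps=\eps(c)$ tends to zero sufficiently slowly. This choice does not depend on the scenario.

\section{Performance Analysis}

We treat the basic model first, since its answer is explicit, and then the general model. Assumption A is in force throughout, and $N=N(c)$ denotes a positive integer.

\subsection{Search without Side Information}

For real $n\ge0$, define the value of the best division of $n$ pre-change slots:
\begin{equation}\label{V}
V(\bth,n,b)=\min\Big\{\sum_{m}F_m(u_m;\theta_m,b):\ 0\le u_m\le n,\ \sum_mu_m\le Kn\Big\}.
\end{equation}

\begin{theorem}\label{t1}
In the basic model with $K=1$, let $\Gamma^*$ be SPT with the index rule.
\begin{enumerate}
\item[(a)] The error probability of $\Gamma^*$ is at most $c$ in every scenario. Uniformly in $\bth$ and in all $\nu\ge1$,
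\[
R(\Gamma^*;\bth,\nu)\le(1+o(1))\,c\,V(\bth,\nu-1,b_\nu).
\]
\item[(b)] If $\Gamma$ is reliable and $\log N=o(L)$, then uniformly in $\bth$ and $\nu\le N$,
\begin{equation}\label{lower}
R(\Gamma;\bth,\nu)\ge(1-o(1))\,c\,V(\bth,\nu-1,b_\nu).
\end{equation}
\item[(c)] If $\Gamma$ is reliable and $\log N=o(1/c)$, then \eqref{lower} holds uniformly for all $\nu\le N$ outside a set of size $o(N)$. This set may depend on $\Gamma$, $c$ and $\bth$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf12}. The delay of a reliable strategy is bounded below through its pre-change probe counts, whose law depends neither on the target nor on $\eta$. SPT attains this bound for its own counts. The functions $F_m$ are convex in $u$, so the index rule solves \eqref{V} for all $n$ at once.
\end{proof}

Since $b/D^*\le V\le b/D_*$, part (c) covers the whole range in which $cV\to0$. At the two ends of the range, \eqref{hprop} below and the Lipschitz continuity of $h$ give
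\[
V\sim L\int\frac{\rho(d\eta)}{D(\eta)}\quad\text{if }\nu=o(L),\qquad
V\sim\log\frac\nu c\,\sum_m\pi_m\int\frac{\rho(d\eta)}{D(\eta\|\theta_m)}\quad\text{if }\nu/L\to\infty .
\]
The first formula is the value in \cite{DGC}. The second says that, for late changes, ignorance of the normal parameters costs nothing to first order.

\begin{theorem}\label{t2}
Consider the basic model with arbitrary $K$.
\begin{enumerate}
\item[(a)] The error bound and the lower bounds of Theorem~\ref{t1} remain valid. Uniformly in $\bth$ and $\nu\ge1$,
\[
R(\Gamma^*;\bth,\nu)\le(1+o(1))\,c\,V\Big(\bth,\frac{\nu-1}{2-1/K},b_\nu\Big).
\]
For $K=M$, the divisor $2-1/K$ can be replaced by $1$.
\item[(b)] For every $1<K<M$ there are a Gaussian model with $|\Theta|=3$, a prior, a vector $\bth$, and two change points of order $L$ with the following property. At each change point, \eqref{lower} is attained by a reliable family, but no reliable family attains it at both.
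\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf12}.
\end{proof}

\subsection{Search with Side Information, a Deadline, or Several Targets}

\begin{definition}
Let $s$ be a scenario and $p$ a probing sequence of length $\nu-1$. Then $T_s(p)$ is the least $t$ such that $p$ has an extension $p'$ by $t$ slots with $I(s;p',[1,\nu-1+t])\ge b_\nu$. The number $T_s^\infty$ is defined in the same way, with the infimum in \eqref{info} restricted to alternatives with $\bth'=\bth$ and $\nu'\ge\nu$. It does not depend on $p$.
\end{definition}

Let $p^\psi$ denote the first $\nu-1$ selections of a rule $\psi$ run on its own.

\begin{theorem}\label{t3}
Let $K$, $Q$, $\mathcal V$ and $H$ be arbitrary, and let $\Gamma=(\tau,\delta,\phi)$ be reliable. With any training rule, SPT has error probability at most $c$ and risk $O(cb_\nu)$ in every scenario.
\begin{enumerate}
\item[(a)] Fix $x>0$. Uniformly over scenarios with $\nu\le xL$ and over training rules $\psi$,
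\[
r(\mathrm{SPT}(\psi);s)\le(1+o(1))\,c\,\E_sT_s(p^\psi),\qquad
r(\Gamma;s)\ge(1-o(1))\,c\,\E_sT_s(p^\phi).
\]
\item[(b)] If $\nu/L\to\infty$, then SPT trained by repeated rounds has risk at most $(1+o(1))cT_s^\infty$. Conversely, $r(\Gamma;s)\ge(1-o(1))cT_s^\infty$ uniformly over scenarios with $\nu\le N$, if $\log N=o(L)$.
\item[(c)] If $Q=1$, $N\le H$ and $\log N=o(1/c)$, the last lower bound holds uniformly for $\nu\le N$ outside a set of size $o(N)$. This set depends on the scenario only through $\bth$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf3}.
\end{proof}

By part (a), SPT trained with $\phi$ matches or improves on $\Gamma$, to first order, in all scenarios with $\nu=O(L)$ at once. When $\nu=o(L)$ the training rule has no first-order effect, so SPT is optimal scenario by scenario. The next two corollaries, proved in Section~\ref{pfc}, evaluate this optimum. Both take $K=1$, $\mathcal V=(\Theta^{(0)})^M$ and $\nu=o(L)$.

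\begin{corollary}\label{c1}
Let $S=\{m\}$ and $H/L\to\lambda\in[0,\infty]$. Put $D=D(\eta_m)$ and
\[
I^*=\max\Big\{D,\ \Big(\sum_{j\ne m}1/\bar D(\theta_j)\Big)^{-1}\Big\}.
\]
The minimal risk among reliable families is asymptotic to $cL\,[\min(\lambda,1/D)+(1-\lambda D)^+/I^*]$.
\end{corollary}

The second term in $I^*$ is the elimination rate of \cite{CZ,HCZ}. It can be used only after the deadline. With $H=\lceil L/\log L\rceil$, SPT is admissible in the sense of \cite{DGC}, and its risk is asymptotic to $cL/I^*$ at every change point allowed there. Hence the lower bound of \cite[Theorem 1]{DGC}, which is stated for arbitrary strategies, fails when $I^*>D$. That paper takes $M$ to be large but does not quantify this. Theorem~\ref{t1}(b) shows that its value is correct for every $M$ among strategies that must also guard against later changes. The proof uses reliability only at change points up to $\nu+O(L)$.

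\begin{corollary}\label{c2}
For $Q$ targets and $H=\infty$, the minimal risk among reliable families is asymptotic to
\[
cL\min_{z\in\{0,\,1/Q,\,1\}}\Big[\sum_{i\in S}\frac z{D(\eta_i)}+\frac{(1-Qz)^+}{\max_{i\in S}D(\eta_i)}+\sum_{j\notin S}\frac{1-z}{\bar D(\theta_j)}\Big].
\]
\end{corollary}

Testing each target separately, as suggested in \cite{DGC}, corresponds to $z=1$. It can be faster to pool the targets' evidence that a change has occurred, and then eliminate the other cells.

\section{Numerical Examples}

The following values are computed from the formulas above. Take unit-variance Gaussian observations with means in $\Theta^{(0)}=\{0,1\}$ and $\Theta^{(1)}=\{2\}$. Then
\begin{equation}\label{gauss}
h(u,b;0,2)=\max\{2b-u,\ b/2\},\qquad h(u,b;1,2)=2b .
\end{equation}
Let $M=3$, $K=1$, $\bth=(0,0,0)$ and $\pi_m=1/3$. The value in \cite{DGC} is $2cL$.

\begin{center}
\begin{tabular}{l|c}
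Setting & Minimal risk divided by $cL$\\\hline
No deadline, $\nu=o(L)$ & $2$\\
No deadline, $\nu\sim xL$ & $\max\{2-x/3,\ 1/2\}$\\
No deadline, almost all $\nu\le c^{-a}$, $a>0$ & $(1+a)/2$\\
Deadline with $H/L\to\lambda$, $\nu=o(L)$ & $\min\{1+\lambda/2,\ 2\}$\\
Two targets, no deadline, $\nu=o(L)$ & $9/4$ (separate tests give $4$)
\end{tabular}
\end{center}

If $\Theta^{(1)}=\{1+\sigma\}$ with $\sigma>0$, the minimal risk at $\nu\sim6L$ is smaller than $cL/D(\eta)$ by the factor $(1+1/\sigma)^2$. This factor is unbounded as $\sigma\to0$.

\section{Conclusion}

When the change need not be early, anomaly search includes the problem of dividing the pre-change probes. With one probe, an index rule solves this problem for all change points at once. With $1<K<M$ probes, no such rule need exist. All our results are of first order. For several targets, the optimal risk remains open when $\log\nu$ is of order $L$ or larger.

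\section{Appendix}

We prove Theorem~\ref{t3} first and deduce the other results from it. We write $b=b_\nu$ unless stated otherwise. Constants $C$ depend only on $M,K,D_*,D^*$, and $\eps$ is small in terms of these. Until we let $\eps\to0$, the symbols $o(\cdot)$ and $O(\cdot)$ refer to $c\to0$ with $\eps$ fixed. They are uniform in the scenario, in $H$ and in $\psi$. Note that $\beta_k=b_k+o(b_k)$, and that $b_n=b+o(b)$ whenever $|n-\nu|=O(b)$.

\subsection{Proof of Theorem \ref{t3}}\label{pf3}

We use three elementary facts.

(F1) Changing the probes or the pattern's parameters in $x$ slots, or adding or deleting $x$ slots of $W$, changes $I$ by at most $KD^*x$.

(F2) Every alternative keeps some cell of $S$ normal forever. So if $\eta_i\in\Theta^{(1)}$ for all $i\in S$, each post-change round adds at least $D_*$ to $I$. An extension by $t$ slots with information at least $b-x$, where $x\ge0$, therefore gives $T_s(p)\le t+M\lceil x/D_*\rceil$. The same holds for $T_s^\infty$ with its restricted infimum. In particular,
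\begin{equation}\label{size}
b/(KD^*)\le T_s^\infty\le T_s(p)\le M\lceil b/D_*\rceil .
\end{equation}

(F3) An interval of $x$ slots ending at $n$ contains at most $\eps x+2\eps^2b_n$ scan slots. If $x\ge b_n/2$ and $c$ is small, its scans probe each cell at least $\eps x/(2M)$ times. Indeed, a scan takes a fraction between $(1-o(1))\eps$ and $\eps$ of its frame. At most two frames are cut by the interval, and the others cover at least $x-2\lceil\eps b_n\rceil\ge0.6x-2$ slots.

\begin{definition}
In scenario $s$, let $\Delta(W)$ be the maximum of
\[
\Big|\sum_{t\in W':\,i\in\phi(t)}\Big(\log\frac{f(y_i(t)|s_i(t))}{f(y_i(t)|\varphi)}-D(s_i(t)\|\varphi)\Big)\Big|
\]
over cells $i$, parameters $\varphi\in\Theta$, and intervals $W'\subseteq W$.
\end{definition}

\begin{lemma}\label{lln}
The divergence $D$ is continuous on $\Theta^2$. There is a function $e(x)\to0$, depending only on $f$, $\Theta$ and $M$, such that $\E_s[\Delta(W)\mid\text{past before }W]\le x\,e(x)$ for every interval $W$ of $x$ slots and every selection rule.
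\end{lemma}
\begin{proof}
By Scheff\'e's lemma and Assumption A, $\theta\mapsto\E_\theta g$ is continuous whenever $|g|\le G$. Let $\omega_d(y)$ be the maximum of $|\log(f(y|\theta)/f(y|\varphi))|$ over $|\theta-\varphi|\le d$. Then $G\ge\omega_d\downarrow0$ as $d\downarrow0$. Dini's theorem gives $\bar\omega_d\triangleq\sup_\theta\E_\theta\omega_d\to0$. If $\theta,\varphi$ are within $d$ of $\theta_0,\varphi_0$, then $D(\theta\|\varphi)$ is within $2\bar\omega_d$ of $\E_\theta\log(f(y|\theta_0)/f(y|\varphi_0))$. This proves continuity.

Cover $\Theta$ by $J_d$ balls of radius $d$ centered in $\Theta$. Moving $\varphi$ to a center costs at most $2x\bar\omega_d$ per cell in expectation. At a center, split each log-likelihood ratio according to whether $G\le a$, and center both parts. The bounded parts form a martingale whose increments have conditional variance at most $a^2$. By Doob's inequality, their largest absolute interval sum has mean at most $4a\sqrt x$. The required expectation is thus at most
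\[
M\Big[2x\bar\omega_d+J_d\Big(4a\sqrt x+2x\sup_\theta\E_\theta[G\mathbf 1\{G>a\}]\Big)\Big].
\]
Divide by $x$, and let $x\to\infty$, then $a\to\infty$, then $d\to0$.
\end{proof}

A pattern is constant on each of two intervals. Hence the log-likelihood ratio of $s$ against any pattern, on any subinterval of $W$, is within $2M\Delta(W)$ of the corresponding sum of divergences. If $\gamma$ has the same target set as $s$, and $D(s_i(t)\|\gamma_i(t))\le\eps^2/A$ for all $i$ and $t\in W$, it follows that
\begin{equation}\label{ZI}
Z(\gamma,W)\ge I(s;\phi,W)-K|W|\eps^2/A-4M\Delta(W).
\end{equation}

\begin{lemma}\label{err}
Under SPT, $\alpha\le c$ in every scenario.
\end{lemma}
\begin{proof}
Suppose that $(\gamma,W)$ causes an error in slot $n$, and let $k$ be the change point of $\gamma$. If the declared set is wrong, then $s$ appears in the infimum defining $Z$. Otherwise $n<\nu$, and a scenario with the same $\bth$ and $\nu$ but another target set agrees with $s$ up to $n$. In both cases the likelihood ratio of $\gamma$ against $s$ on $W$ is at least $e^{\beta_k}$.

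For a fixed $\gamma$ and a fixed left end of $W$, this ratio is a nonnegative $\Pp_s$-martingale of mean one. Ville's inequality and a union bound give
\[
\alpha\le\sum_{k\ge1}2\tbinom MQ|\mathcal N|^{2M}e^{-\beta_k}=\frac c2\sum_{k\ge1}\frac1{k(1+\log k)^2}\le c. \qedhere
\]
\end{proof}

\begin{lemma}\label{sat}
Suppose that $p$ probes every cell at least $A_0(\eps)b$ times in $[k,\nu-1]$, and then follows an extension that attains $T_s^\infty$. Then $I(s;p,[k,\nu-1+T_s^\infty])\ge b-\eps KT_s^\infty$.
\end{lemma}
\begin{proof}
Take $s'=(S',\nu',\bth',\bet')\in\Alt(S)$. We may assume that its sum of divergences on $[k,\nu-1]$ is below $b$. Form $s''$ from $s'$ by replacing its normal parameters with $\bth$ and its change point with $\max(\nu,\nu')$. Then $s''$ is admitted in the definition of $T_s^\infty$, so its sum of divergences from $\nu$ on is at least $b$.

For $t\ge\nu$, the parameters $s'_i(t)$ and $s''_i(t)$ can differ only if cell $i$ is still normal at $t$ under $s'$. They are then $\theta'_i$ and $\theta_i$. In that case $s'_i=\theta'_i$ throughout $[k,\nu-1]$, which forces $D(\theta_i\|\theta'_i)\le1/A_0$. By \eqref{A0}, passing from $s''$ to $s'$ loses at most $\eps$ per probe.
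\end{proof}

\begin{lemma}\label{mom}
Under SPT, $\E_s[((\tau-\nu)^+)^2]=O(b^2)$.
\end{lemma}
\begin{proof}
Let $B'=1+8M/(\eps D_*)$. For $k\ge\nu$, put $x=\lceil B'b_k\rceil$ and $W=[k,k+x-1]$. Let $\gamma$ have target set $S$, change point $k$, and the parameters of $s$ rounded to $\mathcal N$. By (F3), $I(s;\phi,W)\ge D_*\eps x/(2M)$. For $K\eps\le D_*/(4M)$, \eqref{ZI} then gives $Z(\gamma,W)\ge2b_k-4M\Delta(W)$. By Lemma~\ref{lln}, for small $c$ this exceeds $\beta_k$ with conditional probability at least $1/2$.

Set $k_0=\nu$ and $k_{j+1}=k_j+\lceil B'b_{k_j}\rceil$. Then $\Pp_s(\tau\ge k_j)\le2^{-j}$. The numbers $z_j=(k_j-\nu)/b$ satisfy $z_{j+1}\le z_j+1+B'(2+\log(1+z_j))$. Hence $z_j=O(j^2)$, and the claim follows.
\end{proof}

\begin{definition}
Let $p^\circ$ be the first $\nu-1$ selections that SPT would make, on the same variables $y_i(t)$ and with the same randomization, if epochs were disabled. Put $T^\circ=T_s(p^\circ)$ if $\nu-1\le a_\nu$, and $T^\circ=T_s^\infty$ otherwise.
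\end{definition}

\begin{lemma}\label{delay}
Under SPT, $\E_s(\tau-\nu)^+\le\E_sT^\circ+C\eps b+o(b)$.
\end{lemma}
\begin{proof}
Let $B=A+3M/D_*+2$ and $\mathcal B=[\nu-Bb,\nu+Bb]$. By Lemma~\ref{lln} and Markov's inequality, there is an event of probability $1-o(1)$ on which $\Delta(\mathcal B)=o(b)$ and $\Delta(\text{first scan})=o(L)$. By Lemma~\ref{mom} and the Cauchy--Schwarz inequality, its complement contributes $o(b)$ to the delay. We work on this event.

\emph{Step 1: An accurate epoch starts soon after the change.} Suppose that a cell has a constant parameter $\chi$ during a scan and is probed $q$ times in it. Its estimate $\hat\chi$ has likelihood at least that of $\chi$, so $qD(\chi\|\hat\chi)\le\Delta(\text{scan})$. Thus $\hat\chi=\chi+o(1)$, both for the first scan and for scans inside $\mathcal B$. The scans in $\mathcal B$ that end before $\nu$ are therefore unflagged. Those that start at or after $\nu$ are flagged, with the correct set.

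An epoch launched in slot $n$ lasts at most $2M\lceil b_n/D_*\rceil$ slots. So epochs launched by scans that start to the left of $\mathcal B$ are over before $\nu$. The first scan ending at or after $\nu$ launches nothing, because its predecessor, if any, is unflagged. One of the next two scans launches an epoch, in a slot $n$ with $\nu\le n\le\nu+4\eps b$. For this epoch, $\hat S=S$ and $\hat\bet=\bet+o(1)$. Also $\tilde\bth=\bth+o(1)$, unless the first scan reaches $\nu$, in which case $n\le5\eps b$.

It follows that, for every $p$ and every $n'\in[n,\nu+Bb]$,
\begin{equation}\label{cmp}
\big|I(\hat\gamma;p,[n+1-a_{n+1},n'])-I(s;p,[\nu-a_\nu,n'])\big|\le C\eps b+o(b).
\end{equation}
Indeed, the two windows have length $O(b)$ and differ in at most $4\eps b+o(b)$ slots. The two patterns agree up to $o(1)$ outside $C\eps b$ slots. Now use (F1) and the uniform continuity of $D$.

\emph{Step 2: The plan is short.} The actual first $\nu-1$ selections have an extension $p^*$ by $T^\circ$ slots with
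\[
I(s;p^*,[\nu-a_\nu,\nu-1+T^\circ])\ge b-C\eps b .
\]
If $\nu-1\le a_\nu$, the window starts at slot $1$. No epoch was launched before $\nu$, so these selections equal $p^\circ$, and the claim holds by definition. Otherwise, by (F3), each cell was probed at least $\eps a_\nu/(2M)\ge A_0b$ times in $[\nu-a_\nu,\nu-1]$, and Lemma~\ref{sat} applies.

Consider the actual selections up to $n$, followed by the entries of $p^*$ after $n$, if any. By (F1) and \eqref{cmp}, this sequence has information at least $b_n-C\eps b-o(b)$ for $\hat\gamma$. By (F2) and the minimality of $\hat t$,
\[
\hat t\le T^\circ+C\eps b+o(b).
\]

\emph{Step 3: The test stops.} Let $j\le b/D_*$ and $n'=n+\hat t+Mj$. Up to $n'$, the planned sequence has information at least $b+jD_*$ for $\hat\gamma$. By (F3), scans replace at most $C\eps b$ of its entries. Let $\gamma$ be $s$ with its parameters rounded to $\mathcal N$. By (F1), \eqref{cmp} and \eqref{ZI}, and since $B/A\le C$,
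\[
Z(\gamma,[\nu-a_\nu,n'])\ge b+jD_*-C_1\eps b-o(b),
\]
where the constant $C_1$ depends neither on $j$ nor on $\eps$. The choice $j=\lceil(C_1+1)\eps b/D_*\rceil$ is allowed for small $\eps$, and makes the right side exceed $\beta_\nu$. Hence $\tau\le n'\le\nu+T^\circ+C\eps b+o(b)$.
\end{proof}

We can now prove the upper bounds. Let $\eps(c)\to0$ so slowly that the uniform $o(b)$ term in Lemma~\ref{delay} is at most $\eps b$. Lemmas~\ref{err} and~\ref{delay} and \eqref{size} give
\begin{equation}\label{up}
r(\mathrm{SPT}(\psi);s)\le c+c\,(\E_sT_s(p^\circ)+C\eps b)=O(cb).
\end{equation}

For part (a), let $y$ be the number of training slots in $p^\circ$. By (F3), $\nu-1-y\le\eps\nu+2\eps^2b$. Couple $p^\psi$ with $p^\circ$ so that its first $y$ entries are the selections in these slots. Given an alternative with change point $\nu'<\nu$, move the change point to one plus the number of training slots before $\nu'$. Leave it unchanged if $\nu'\ge\nu$. The result is again an alternative. Along $p^\psi$ it incurs the same divergences as the original does along $p^\circ$, both on the $y$ matched slots and on any common extension. The unmatched slots of $p^\psi$ contribute at most $KD^*(\nu-1-y)$. By (F2),
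\[
T_s(p^\circ)\le T_s(p^\psi)+C\eps(\nu+b)+M .
\]
With \eqref{up} and \eqref{size}, this proves the upper bound in (a).

For part (b), $\nu/L\to\infty$ implies $\nu/b\to\infty$. With training by rounds, $p^\circ$ eventually probes every cell at least $(\nu-1)/(2M)\ge A_0(\eps')b$ times, for each fixed $\eps'>0$. Lemma~\ref{sat} and (F2) give $T_s(p^\circ)\le T_s^\infty+C\eps'b+M$, as required.

In the two lower bounds, $\eps$ is again an arbitrary small fixed number.

\begin{lemma}\label{conv}
The lower bounds in parts (a) and (b) hold.
\end{lemma}
\begin{proof}
Put $\bar n=\nu-1+M\lceil b/D_*\rceil$. For (a), let $T=T_s(p^\phi)$ and $W=[1,\bar n]$, and admit all alternatives. For (b), let $T=T_s^\infty$ and $W=[\nu,\bar n]$, and admit only the alternatives in the definition of $T_s^\infty$. These agree with $s$ before $\nu$. In both cases $b\sim L$ and $|W|=O(L)$.

Change points beyond $\bar n+1$ can be replaced by $\bar n+1$ without affecting $W$. By compactness, there is thus a list of $O(L)$ admitted alternatives, with change points at most $\bar n+1$, that has the following property. Every admitted alternative has a member of the list whose sums of divergences on subintervals of $W$ differ from its own by at most $\eps b$, along every probing sequence. Consider the event
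\[
\mathcal E=\big\{\tau\ge\nu,\ \ \delta=S,\ \ \tau-\nu+1<T-M\lceil4\eps b/D_*\rceil,\ \ 2M\Delta(W)\le\eps b\big\}.
\]
On $\mathcal E$ we have $\tau\le\bar n$. By (F2), the information at $\tau$ against the admitted alternatives is below $(1-4\eps)b$. So for some $s'$ on the list, the log-likelihood ratio $\ell_{s'}(\tau)$ of $\Pp_s$ against $\Pp_{s'}$ is at most $(1-2\eps)b$. Declaring $S$ is an error under $s'$. A change of measure therefore gives
\[
\Pp_s\big(\tau\le\bar n,\ \delta=S,\ \ell_{s'}(\tau)\le(1-2\eps)b\big)
\le e^{(1-2\eps)b}\alpha(\Gamma;s')\le c^{2\eps-o(1)} .
\]
Summing over the list gives $\Pp_s(\mathcal E)\to0$. Reliability gives $\alpha(\Gamma;s)\to0$, and Lemma~\ref{lln} gives $\Pp_s(2M\Delta(W)>\eps b)\to0$. Hence $\tau-\nu\ge T-C\eps b$ with probability $1-o(1)$. By \eqref{size}, $\E_s(\tau-\nu)^+\ge(1-C\eps-o(1))\E_sT$. Let $\eps\to0$.
\end{proof}

\begin{lemma}
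The lower bound in part (c) holds.
\end{lemma}
\begin{proof}
In this proof, $b=b_N$ and $w=\lceil b/D_*\rceil$. If $N<w^2$, then $N=O(L^2)$ and Lemma~\ref{conv} applies. Suppose that $N\ge w^2$. Let $\Pp_{\bth}$ be the law with no change, and put $q_\nu=\Pp_{\bth}(\nu\le\tau<\nu+w)$. Reliability at the change point $N$ gives
\[
\sum_{\nu\le N-w}q_\nu\le w\,\Pp_{\bth}(\tau<N)\le wb\,c^{1-o(1)} .
\]
Thus all but at most $w+N/w\le2N/w=o(N)$ values $\nu\le N$ satisfy
\[
q_\nu\le w^2b\,c^{1-o(1)}/N=e^{-(1-o(1))b}.
\]

Take such a $\nu$, any target $m$ and any $\eta_m$, and put $d=D(\eta_m\|\theta_m)$. For $\tau\in[\nu,\nu+w-1]$, the log-likelihood ratio of $\Pp_s$ against $\Pp_{\bth}$ is at most $(\tau-\nu+1)d+\Delta([\nu,\nu+w-1])$. By Lemma~\ref{lln} and a change of measure,
\[
\Pp_s\big(1\le\tau-\nu+1\le(1-2\eps)b/d\big)\le e^{(1-\eps)b}q_\nu+o(1)=o(1).
\]
If $\alpha(\Gamma;s)\ge cw$, then $r(\Gamma;s)\ge cb/d$. Otherwise $\Pp_s(\tau<\nu)\le cw=o(1)$, and so $r(\Gamma;s)\ge(1-2\eps-o(1))cb/d$. Finally, each post-change probe of $m$ gains $d$ against every alternative admitted in $T_s^\infty$. Hence $T_s^\infty\le\lceil b/d\rceil$. Let $\eps\to0$.
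\end{proof}

This completes the proof of Theorem~\ref{t3}.

\subsection{Proofs of Theorems \ref{t1} and \ref{t2}}\label{pf12}

Theorem~\ref{t1} is the case $K=1$ of Theorem~\ref{t2}(a). The error bound is Lemma~\ref{err}.

In the basic model, an alternative gives the target $m$ a constant normal parameter. It can match all other cells exactly by postponing its change point. If $m$ is probed $u_m$ times before the change and $v$ times after it, the information is therefore $\min_{\varphi\in\Theta^{(0)}}[u_mD(\theta_m\|\varphi)+vD(\eta\|\varphi)]$. Thus
\begin{equation}\label{Th}
T_s(p)=\lceil h(u_m,b;\theta_m,\eta)\rceil,\qquad T_s^\infty=\lceil b/D(\eta\|\theta_m)\rceil .
\end{equation}
As a maximum of linear functions, $h$ is convex and $C$-Lipschitz in $(u,b)$, and it is nonincreasing in $u$. Moreover,
\begin{equation}\label{hprop}
\frac b{D(\eta\|\theta)}\le h(u,b;\theta,\eta)\le h(0,b;\theta,\eta)=\frac b{D(\eta)},\qquad
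h(u,b;\theta,\eta)\le\frac b{D(\eta\|\theta)}+\frac{\eps b}{D_*^2}\ \text{ if }u\ge A_0b .
\end{equation}
For the last inequality, each $\varphi$ either makes the numerator in \eqref{h} negative or is covered by \eqref{A0}. The function $V$ is convex and nonincreasing in $n$. Scaling an allocation shows that it is $C$-Lipschitz in $n$. Since $V(\bth,0,b)\le b/D_*$, we obtain
\begin{equation}\label{slack}
V(\bth,n',b)\le V(\bth,n,b)+C\eps b\qquad\text{if }n'\ge\big((1-\eps)n-\eps b\big)^+ .
\end{equation}

\emph{Lower bounds.} Fix $\eps$ and let $x=2MA_0(\eps)$. Suppose first that $\nu\le xL$. The pre-change counts of $\Gamma$ are feasible in \eqref{V} with $n=\nu-1$, and their law does not depend on $(m,\eta)$. Averaging Theorem~\ref{t3}(a) over $(m,\eta)$ and using \eqref{Th} gives \eqref{lower}.

If $\nu>xL$ and $c$ is small, the equal allocation has $u_m\ge A_0b$. By \eqref{hprop}, $V(\bth,\nu-1,b)$ then exceeds the average of $T_s^\infty$ by at most $C\eps b$. Apply Theorem~\ref{t3}(b) or (c), whose exceptional set does not depend on $m$, $\eta$ or $\eps$, and let $\eps\to0$.

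\emph{Upper bound.} Put $\kappa=2-1/K$.

\begin{lemma}\label{greedy}
After $y$ index steps, $\sum_mF_m(k_m;\bar\theta_m,L)\le V(\bar\bth,y/\kappa,L)+C$. If $K=M$, this also holds with $\kappa=1$.
\end{lemma}
\begin{proof}
For $K=M$ we have $k_m=y$, and the claim is immediate. In general, rounding changes the objective by at most $C$. It therefore suffices to compare with integer allocations satisfying $u_m\le n=\lfloor y/\kappa\rfloor$ and $\sum u_m\le Kn$.

The gains $F_m(j-1)-F_m(j)$ are nonnegative and nonincreasing in $j\ge1$. For $z>0$, let $n_m(z)$ be the number of gains of cell $m$ that exceed $z$. The total gain of $u$ is $\int_0^\infty\sum_m\min\{u_m,n_m(z)\}\,dz$. So it is enough to show, for each $z$, that
\[
\sum_m\min\{k_m,n_m(z)\}\ge\sum_m\min\{u_m,n_m(z)\}.
\]
This is clear unless some cell $m$ has $k_m<\min\{u_m,n_m(z)\}$. In that case the index of $m$ exceeded $z$ at every step. Each of the $k_m$ steps that chose $m$ collected at least one gain above $z$, and every other step collected $K$ such gains. The left side is thus at least
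\[
k_m+K(y-k_m)\ge Ky-(K-1)n\ge Kn\ge\sum_mu_m. \qedhere
\]
\end{proof}

Fix $\eps$ and apply Lemma~\ref{delay}. If $\nu-1>a_\nu$, then $T^\circ=T_s^\infty$. By \eqref{Th} and \eqref{hprop}, its average is at most $V(\bth,n,b)+1$ for every $n$.

Otherwise $\nu=O(L)$ and $b\sim L$. By (F3), for small $c$ the number $y$ of index steps in $p^\circ$ is at least $(1-\eps)(\nu-1)-\eps b$. We claim that
\[
\sum_m\pi_m\int\E_{s(m,\eta)}T^\circ\,\rho(d\eta)\le V(\bth,y/\kappa,b)+o(b).
\]
For $y=0$ this follows from \eqref{hprop}. For $y>0$, the estimate $\bar\bth$ uses only pre-change data. As in Step 1 of Lemma~\ref{delay}, it equals $\bth+o(1)$ with probability $1-o(1)$. All counts are $O(L)$, so on this event, replacing $(\bar\bth,L)$ by $(\bth,b)$ changes each $F_m$, and $V$, by $o(b)$. The complement contributes $o(b)$ by \eqref{size}. The law of $p^\circ$ does not depend on $(m,\eta)$, so the claim follows from \eqref{Th} and Lemma~\ref{greedy}.

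By \eqref{slack}, in both cases
\[
R(\Gamma^*;\bth,\nu)\le c\,\big[V(\bth,(\nu-1)/\kappa,b)+C\eps b+o(b)\big].
\]
Since $V\ge b/D^*$, letting $\eps(c)\to0$ slowly enough proves Theorem~\ref{t2}(a).

\emph{Proof of Theorem \ref{t2}(b).} Use the model of \eqref{gauss}. Let $\theta_m=0$ for $m\le K+1$ and $\theta_m=1$ otherwise. Take $\pi_1=\dots=\pi_K>\pi_{K+1}$. For $\nu=\lfloor xL\rfloor+1$, and with counts divided by $L$, problem \eqref{V} becomes in the limit
\[
\text{maximize }\sum_{m\le K+1}\pi_m\min\{u_m,3/2\}\quad\text{subject to }0\le u_m\le x,\ \ \sum_mu_m\le Kx .
\]
At $x_1=3/2$, the unique solution has $u_1=\dots=u_K=3/2$ and all other entries zero. At $x_2=3(K+1)/(2K)$, the unique solution has $u_1=\dots=u_{K+1}=3/2$ and all other entries zero.

By Theorem~\ref{t3}(a), SPT attains the first optimum when trained on cells $1,\dots,K$. It attains the second when trained by cycling through the $K$-subsets of $\{1,\dots,K+1\}$.

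Suppose that one reliable family attained both. By the lower bound in Theorem~\ref{t3}(a), compactness and uniqueness, its normalized counts would converge in $\Pp_{\bth}$-probability to these two solutions. Cell $K+1$ would then be probed $(3/2-o(1))L$ times within $(x_2-x_1)L+1=3L/(2K)+1$ slots. This is impossible for $K\ge2$. \qed

\subsection{Proofs of Corollaries \ref{c1} and \ref{c2}}\label{pfc}

By (F1) and (F2), ignoring the $o(L)$ pre-change slots changes $T_s(p)$ by $o(L)$, uniformly in $p$. By Theorem~\ref{t3}(a), it remains to find the shortest post-change sequence with information $b\sim L$. Rounding the counts costs $O(1)$ slots.

\emph{Corollary \ref{c1}.} Let $v$ count the post-change probes of $m$, and let $w_j$ count the probes of $j$ from slot $H$ on. An alternative with target $j$ must be abnormal in $j$ from slot $H$ on, and can match that cell exactly before $H$. The information is therefore $vD+\min_{j\ne m}w_j\bar D(\theta_j)$. The best rate before $H$ is $D$. From $H$ on, the slots not given to $m$ are best used by equalizing the products $w_j\bar D(\theta_j)$. The rate is then linear in the share given to $m$, so its maximum is $I^*$. Thus $T_s(p)/L$ tends to the solution $t$ of $D\min(t,\lambda)+I^*(t-\lambda)^+=1$, which is the stated value. \qed

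\emph{Corollary \ref{c2}.} Let $v_i$ be the post-change counts. Put $x_i=v_iD(\eta_i)/b$ for $i\in S$, and $x_j=v_j\bar D(\theta_j)/b$ for $j\notin S$. Information $b$ requires
\begin{equation}\label{lp}
\sum_{i\in S}x_i\ge1,\qquad x_i+x_j\ge1\quad(i\in S,\ j\notin S).
\end{equation}
The first condition comes from alternatives whose change has not yet occurred. The others come from alternatives that change at $\nu$, with $j$ in place of $i$.

Conversely, assume \eqref{lp}, and probe the targets in a first stage and the other cells in a second. An alternative with target set $S'$ has some $i\in S\setminus S'$ and $j\in S'\setminus S$. If it has changed by the start of the second stage, it incurs at least $(x_i+x_j)b$. Otherwise all its cells are normal during the first stage, and it incurs at least $b\sum_{i\in S}x_i$. So \eqref{lp} is also sufficient.

Put $z=\min\{1,\min_{i\in S}x_i\}$. Conditions \eqref{lp} imply $x_i\ge z$ on $S$, $x_j\ge1-z$ off $S$, and $\sum_{i\in S}x_i\ge1$. For any $z\in[0,1]$, these inequalities in turn imply \eqref{lp}. The least value of $\sum_i v_i/b$ under them is the bracket in the corollary. The bracket is linear on $[0,1/Q]$ and on $[1/Q,1]$, so its minimum is attained at $0$, $1/Q$ or $1$. \qed

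\end{document}
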